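# Critical order of moments of the local linear estimator without ridge in continuous time

Claude

*Autonomous unpublished manuscript*

*Ordre critique des moments du lissage localement linéaire non régularisé en temps continu*

**Abstract.** We ask whether the local linear estimator needs a ridge term when a whole trajectory is observed. The design is a stationary Gaussian process in $\mathbb R^d$ with i.i.d. coordinates of spectral index $H\in\,]0,1[$, and the noise is an independent stationary Gaussian process of spectral index $\kappa>0$. The regression function is Lipschitz, and the kernel is supported by a ball and behaves like a power at its edge. We prove that, without ridge, the moment of order $p$ is finite if and only if $p<\min\{d+1,H/(H-\kappa)_+\}$. Hence the quadratic risk is finite exactly when $d\ge2$ and $\kappa>H/2$. In that case, under conditions of dependence, smoothness and bandwidth, the optimal rate holds without ridge, and so does the superoptimal rate if $Hd<1$.

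**Résumé.** Pour un régresseur gaussien stationnaire à $d$ coordonnées i.i.d. d'indice $H<1$, un bruit gaussien stationnaire indépendant d'indice $\kappa$, une régression lipschitzienne et un noyau usuel porté par une boule, nous déterminons les moments finis du lissage localement linéaire non régularisé.

## Version française abrégée

Le terme ajouté au dénominateur du lissage localement linéaire est-il nécessaire en temps continu ? Sous l'hypothèse G, le Théorème 1 montre que, sans ce terme, les moments sont finis exactement en dessous de l'ordre (2). Le risque quadratique est donc infini en dimension un, mais fini en dimension supérieure dès que $\kappa>H/2$. Le Théorème 2 donne les vitesses de convergence sous l'hypothèse supplémentaire M.

## 1. Local linear estimator without ridge: Notations and assumptions

We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $t\in[0,T]$, where $Y_t=m(X_t)+\varepsilon_t$. Fix $x\in\mathbb R^d$. The local linear estimator $\hat a$ of $m(x)$ is the first component of the minimizer of

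$$Q(a,b)=\int_0^T\big(Y_t-a-b\cdot(X_t-x)\big)^2K\Big(\frac{X_t-x}{h}\Big)\,dt.\tag{1}$$

We put $\hat a=0$ if the path does not enter the window $\{y:|y-x|<h\}$.

In discrete time, Fan [10] added a small ridge term to the denominator of $\hat a$. Seifert and Gasser [15] showed that the variance is otherwise infinite for the usual compactly supported kernels; see [7,8] for remedies. In continuous time, kernel estimators can reach the superoptimal rate $1/T$, see Castellana and Leadbetter [6], Bosq [5], and Blanke and Bosq [3]. Shen and Sun [16] obtained this rate for the local linear estimator with $d=1$, after adding $T^{-2}$ to its denominator.

The discrete obstruction comes from windows holding too few points. A continuous path that enters the window leaves a continuum of points in it, so one may ask whether it regularizes (1) by itself. To our knowledge this has not been studied.

**Assumption G.**

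1. The coordinates of $X$ are i.i.d. centered, continuous, stationary Gaussian processes with spectral density $s_X(\lambda)\asymp(1+|\lambda|)^{-1-2H}$, where $0<H<1$.
2. The noise $\varepsilon$ is a centered, continuous, stationary Gaussian process independent of $X$. Its spectral density is bounded, and $s_\varepsilon(\lambda)\asymp|\lambda|^{-1-2\kappa}$ for large $|\lambda|$, where $\kappa>0$.
3. The function $m$ is Lipschitz.
4. The kernel is an even probability density of the form $K(u)=K_0(u)(1-|u|)^\alpha\mathbf 1_{\{|u|<1\}}$, where $\alpha\ge0$ and $K_0$ is continuous and positive on the closed ball.

The uniform, triangular, Epanechnikov and tricube kernels satisfy G(4). Kernels of unbounded support and windows with corners are not treated. We take $T\ge1$ and $h\le1$, which can be arranged by a change of units. With $H/0=\infty$, define

$$q=\min\Big\{d+1,\ \frac{H}{(H-\kappa)_+}\Big\}.\tag{2}$$

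## 2. Critical order of moments

**Theorem 1.** *Under Assumption G, $\hat a$ is almost surely well defined, and for every $T\ge1$, $0<h\le1$ and $p>0$,*

$$E|\hat a|^p<\infty\iff p<q.$$

*For $p<q$ we have $E|\hat a|^p\le C(T/h)^C$, with $C$ independent of $T$ and $h$. In particular, the quadratic risk is finite if and only if $d\ge2$ and $\kappa>H/2$.*

**Remark 1.** For an i.i.d. sample of size at least $d+1$ with the same marginal law, $E|\hat a|=\infty$ in every dimension. Indeed, with positive probability exactly $d+1$ points fall in the window. The weight of one of them is then inversely proportional to its distance from the hyperplane through the others, and this is not integrable. In continuous time the mean always exists, and a higher dimension can only help.

**Remark 2.** The two terms of (2) come from two ways of grazing the window at a small depth $\delta$. One visit has probability about $\delta$, lasts about $\delta^{1/H}$ and produces a slope about $\delta^{\kappa/H-1}$. Two distant visits to the same spot have probability about $\delta^{d+1}$ and produce a slope about $1/\delta$. The main work is to show that no other pattern of visits is worse.

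## 3. Asymptotic optimal and superoptimal rates of convergence

**Assumption M.** The process $X$ is geometrically strongly mixing, the covariance $c_\varepsilon$ of $\varepsilon$ is integrable, and $m$ is $C^2$ near $x$.

Let $f$ and $f_u$ be the densities of $X_0$ and $(X_0,X_u)$. Put $V_h=1$, $\log(2/h)$ or $h^{1/H-d}$ according as $Hd<1$, $Hd=1$ or $Hd>1$.

**Theorem 2.** *Under Assumptions G and M, let $h=h_T\to0$ with $h\ge T^{-A}$ and $V_h\le T^{1-a}$ for some $A>0$ and $0<a<1$. If $0<p\le2$ and $p<q$, then*

$$\big(E|\hat a-m(x)|^p\big)^{1/p}=O\big(h^2+\sqrt{V_h/T}\big).$$

*If moreover $q>2$, $Hd<1$ and $h=o(T^{-1/4})$, then*

$$T\,E\big(\hat a-m(x)\big)^2\longrightarrow 2f^{-2}(x)\int_0^\infty f_u(x,x)\,c_\varepsilon(u)\,du.\tag{3}$$

**Remark 3.** The limit (3) has the form found in [16] with a ridge. For $q>2$ and any $H$, the choice $h=T^{-1/(d+4)}$ gives the quadratic risk $O(T^{-4/(d+4)})$. For $d=1$ and $h=T^{-\beta}$ with $\beta\ge1/4$, the mean absolute error is $O(T^{-1/2})$, although the quadratic risk is infinite for every $T$.

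## 4. Example

As in [16], let $\varepsilon$ be a fractional ARMA process [17] of total degree $D<-1/2$, whose singular points have negative real parts. Then $c_\varepsilon$ is integrable and G(2) holds with $\kappa=-D-1/2$.

Let $s_X(\lambda)=(1+\lambda^2)^{-H-1/2}$. The corresponding covariance is smooth off $0$, and it decays exponentially with its derivatives. If it is cut off smoothly so as to keep only lags larger than $u-1$, its Fourier transform is at most $Ce^{-cu}s_X$ in modulus. So the maximal linear correlation across a gap $u$ is $O(e^{-cu})$, and $X$ is geometrically strongly mixing by [12].

In the case $D\le-3/2$ considered in [16], we get $q=d+1$. For kernels satisfying G(4), the ridge is therefore needed for a finite quadratic risk in dimension one, and in no other dimension.

## 5. Proofs

We use Dudley's entropy bound, Gaussian concentration, the Cameron–Martin formula and the support theorem; see [4]. Cameron–Martin shifts are a familiar tool for a scalar process staying below a barrier [1,13]; see [14] for recent results near the maximum of fractional Brownian motion. Here they serve to count several visits to a sphere. Lemma 6 is in the spirit of Kahane's slow points [11].

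Put $U_t=(X_t-x)/h$, and let $\Delta=\max_{[0,T]}(1-|U_t|)$ be the depth reached in the window. When $\Delta>0$, let $\mu$ be the probability on $[0,T]$ proportional to $K(U_t)\,dt$. A bar denotes a $\mu$-mean, and $\Sigma$ is the $\mu$-covariance matrix of $U$. Then

$$\hat a=\bar Y-\bar U\cdot b(Y),\qquad b(\varphi)=\Sigma^{-1}\int(U-\bar U)\,\varphi\,d\mu.\tag{4}$$

The Cameron–Martin norm of $U$ satisfies $\|g\|^2\asymp h^2\int|\hat g(\lambda)|^2(1+|\lambda|)^{1+2H}d\lambda$. If $\xi_g\sim N(0,\|g\|^2)$ is the linear functional associated with $g$, then

$$P(U\in B+g)=E\big[\mathbf 1_B(U)\exp(-\xi_g-\|g\|^2/2)\big].\tag{5}$$

Call $g$ a *bump of width* $\ell\le1$ if it is supported in an interval of length $C\ell$ and $|g^{(j)}|\le C\ell^{H-j}$ for $0\le j\le3$. Such a function satisfies

$$|\hat g(\lambda)|\le C\ell^{1+H}(1+\ell|\lambda|)^{-3},\qquad\|g\|\le C.\tag{6}$$

Finally put $\nu=\min(\kappa,H)$ and $\gamma=1-\nu/H$, so that $q=\min(d+1,1/\gamma)$.

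### 5.1. Finiteness of the moments of order $p<q$

Let $\delta=2^{-n}$ with $n\ge0$, and let $L\ge L_n=C_*(T/h)^2(1+n)^2$, where $C_*$ is a large constant. Constants do not depend on $T,h,n,L$. We write $F\preceq F'$ for $F\le L^CF'$. A quantity is *negligible* if it is at most $(L/\delta)^Ce^{-cL}$. Since $n\le\sqrt L$, it is then $O(e^{-cL/2})$ and $O(\delta)$.

Put $\tau=\delta^{1/H}$ and $\tau_0=(\delta/4L)^{1/H}$. Divide $[0,T]$ into equal blocks of length between $\tau_0/2$ and $\tau_0$. Let $G$ be the event that:

(i) $|U_s-U_t|\le L(|s-t|\vee\tau_0)^H$ and $|Y_s-Y_t|\le L(|s-t|\vee\tau_0)^\nu$ for all $s,t\in[0,T]$;

(ii) $\min_z\int_I(e\cdot U_t-z)^2dt\ge L^{-C_0}\tau\delta^2$ for every block $I$ and unit vector $e$.

**Lemma 1.** *For a suitable $C_0$, $P(G^c)$ is negligible.*

*Proof.* The fields $(X_s-X_t)/(|s-t|\vee\tau_0)^H$ and $(\varepsilon_s-\varepsilon_t)/(|s-t|\vee\tau_0)^\nu$ have bounded variances. Their expected suprema are at most $C\sqrt{\log(2T/\tau_0)}\le\sqrt L/2$. By concentration they exceed $\sqrt L$ with negligible probability, which gives (i).

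For (ii), fix $I$ and $e$, and cut $I$ into $M=\lceil L\rceil$ intervals of length $\ell$. Place in them rescaled copies $\phi_1,\dots,\phi_M$ of one smooth function with zero integral, orthonormal in $L^2(I)$. If $\phi=\sum a_i\phi_i$ with $\sum a_i^2=1$, then $\|\phi e\|\le C\sqrt M\,\ell^{-H-1/2}$ by (6). Also $E[\xi_{\phi e}\int\phi\,e\cdot U]=\int\phi^2=1$.

By Cauchy–Schwarz, the vector $(\int\phi_i\,e\cdot U)_{i\le M}$ thus has covariance at least $\zeta^2\mathrm{Id}$, where $\zeta^2=c\,\ell^{1+2H}/M\succeq\tau\delta^2$. It falls in $[-\zeta/2,\zeta/2]^M$ with probability at most $(2\pi)^{-M/2}$. Otherwise the minimum in (ii) is at least $\zeta^2/4$, by Bessel's inequality. Under (i), the square root of this minimum is $\delta\sqrt\tau$-Lipschitz in $e$. A union bound over the blocks and a net of $L^C$ directions concludes. ∎

Let $\mathcal A=\{\Delta\le\delta\}$ and $\mathcal T=\tau\mathbb Z\cap[0,T]$. The next lemma is the key estimate.

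**Lemma 2.** *Let $J$ be an interval of length $r\le T$, and $J^*$ the concentric interval of length $3r$. Let $F$ be an event determined by $U$ outside $J^*$, and let $|y|=1$. Up to a negligible term,*

$$\sum_{t\in\mathcal T\cap J}P\big(F\cap\mathcal A\cap\{|U_t-y|\le2L\delta\}\big)\preceq(\delta/r^H)^d\,P(F\cap\mathcal A).$$

*Proof.* Splitting $J$ into $\preceq1$ equal pieces, we may assume $r^H\le L^{-6}$. If $r<\tau$ the sum has at most one term and the claim is trivial, so assume $r\ge\tau$. Take a rescaled smooth cutoff $0\le\chi\le1$, equal to $1$ on $J$ and supported in $J^*$. Let

$$\mathcal C=\{v\in\delta\mathbb Z^d:\ |v|\le L^{-3}r^H,\ v\cdot y\ge|v|/2\},$$

so that $\#\mathcal C\succeq(r^H/\delta)^d$. For $t\in\mathcal T\cap J$ and $v\in\mathcal C$, define

$$\psi_{t,v}(s)=\chi(s)\Big[v+L^{-3}\big(\tau^2+(s-t)^2\big)^{H/2}y\Big].$$

A dyadic partition of unity in $|s-t|$ writes $L^3\psi_{t,v}$ as a sum of $O(1+n)$ bumps. Hence $\|\psi_{t,v}\|\le1/L$, and (5) gives, for every $B$,

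$$P(U\in B)\le5P(U\in B+\psi_{t,v})+e^{-L^2/2}.\tag{7}$$

Let $B_t$ be the set of paths $u\in F\cap\mathcal A$ that satisfy the first inequality of (i) and $|u_t-y|\le2L\delta$. Take $u\in B_t$ and put $u'=u+\psi_{t,v}$.

*The shifted path belongs to $F\cap\mathcal A$.* On $J^*\cap[0,T]$ we have $|u_s-y|\le4Lr^H\le1/2$ and $y\cdot\psi_{t,v}(s)\ge|\psi_{t,v}(s)|/2$. Thus $u_s\cdot\psi_{t,v}(s)\ge0$ and $|u'_s|\ge|u_s|$. Outside $J^*$ nothing changes.

*The shifted path nearly determines $(t,v)$.* Let $s\in\mathcal T\cap J$ with $s\ne t$. Then $|u_s-y|\le3L|s-t|^H$, and $|u_s|\ge1-\delta$ implies

$$y\cdot(u_s-y)\ge-\delta-\tfrac12|u_s-y|^2\ge-\delta-\tfrac12L^{-3}|s-t|^H.$$

Consequently

$$y\cdot(u'_s-u'_t)\ge\tfrac12L^{-3}|s-t|^H-3L\delta.$$

If $u'$ also lies in some $B_s+\psi_{s,v'}$, the same inequality holds with $s$ and $t$ exchanged. Adding the two gives $|s-t|^H\le6L^4\delta$. Moreover $|u'_t-y-v|\le3L\delta$. So each path belongs to $\preceq1$ of the sets $B_t+\psi_{t,v}$.

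Now sum (7) with $B=B_t$ over $(t,v)$, divide by $\#\mathcal C$, and use Lemma 1. ∎

Let $\mathcal V=\{t\in\mathcal T:|U_t|\le1+L\delta\}$ and $N=\#\mathcal V$. On $G$, every time spent in the window is within $\tau$ of $\mathcal V$. For a tuple $(t_0,\dots,t_k)$ and $1\le j\le k$, put

$$r_j=\tau\vee\min_{i<j}|t_j-t_i|,\qquad\sigma_j=\delta\vee\operatorname{dist}\big(U_{t_j},\operatorname{aff}(U_{t_0},\dots,U_{t_{j-1}})\big),$$

$$\theta_j=\delta/r_j^H,\qquad\eta_j=1\wedge(\sigma_j/r_j^H).$$

Thus $\delta/T\le\theta_j\le\eta_j\le1$. Define

$$W_k=\sum_{(t_0,\dots,t_k)\in\mathcal V^{k+1}}\ \prod_{j=1}^k\theta_j^{-1}\eta_j^{-(d-j)_+}\ \ge\ N^{k+1}.$$

**Lemma 3.** *For every fixed $k\ge0$, $E[W_k;\mathcal A]\preceq\delta$.*

*Proof.* Let $\mathcal S$ be a maximal $\delta$-separated subset of the unit sphere. On $\mathcal A$, each $U_t$ with $t\in\mathcal V$ is within $2L\delta$ of some $y\in\mathcal S$. Since $\#\mathcal S\le C\delta^{1-d}$, Lemma 2 with $J=[0,T]$ gives the case $k=0$.

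To pass from $j-1$ to $j$, fix $t_0,\dots,t_{j-1}\in\mathcal T$. Let $\Phi$ be the corresponding term of $W_{j-1}$, taken as $0$ unless these times lie in $\mathcal V$. It is a function of $U_{t_0},\dots,U_{t_{j-1}}$ bounded by $(L/\delta)^C$. It suffices to bound the sum over $t_j$ by $L^CE[\Phi;\mathcal A]$ plus a negligible term.

At most $3j$ values of $t_j$ have $r_j=\tau$, and for them $\theta_j=\eta_j=1$. Divide the other terms into $\preceq1$ dyadic classes $r\le r_j<2r$, $\sigma\le\sigma_j<2\sigma$, with $r\ge\tau$ and $\sigma\ge\delta$. Put $\theta=\delta/r^H$ and $\eta=1\wedge(\sigma/r^H)$. The times of a class are covered by $O(j)$ deterministic intervals $J$ of length $r/4$, with $J^*$ avoiding $t_0,\dots,t_{j-1}$.

Let $\mathcal S'$ consist of the points of $\mathcal S$ that are within $4Lr^H$ of one of $U_{t_0},\dots,U_{t_{j-1}}$ and within $4L\sigma$ of their affine hull. On $G\cap\mathcal A$, the point $y$ attached to $t_j$ lies in $\mathcal S'$. The sphere is covered by $2d$ patches, on each of which a coordinate projection to $\mathbb R^{d-1}$ is bi-Lipschitz. The projected hull has dimension at most $j-1$. Comparing volumes in $\mathbb R^{d-1}$ gives

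$$\#\mathcal S'\preceq\theta^{1-d}\eta^{(d-j)_+}.$$

By integration over level sets, Lemma 2 applies with the weight $\Phi\mathbf 1_{\{y\in\mathcal S'\}}$ in place of $\mathbf 1_F$. Summing over $y$, the class contributes, up to a negligible term,

$$\preceq\ \theta^{-1}\eta^{-(d-j)_+}\cdot\theta^d\cdot\theta^{1-d}\eta^{(d-j)_+}\,E[\Phi;\mathcal A]=E[\Phi;\mathcal A].\qquad∎$$

The same weights control the slope.

**Lemma 4.** *Put $\Xi=W_d^{1/d}$. On $G\cap\{\delta/2<\Delta\le\delta\}$, the matrix $\Sigma$ is invertible and*

$$|b(Y)|\preceq\sqrt N\,\delta^{-1}\min(1,\delta\Xi)^{1-\gamma}.$$

*Proof.* On a block containing a deepest point, the depth is at least $\delta/4$, so $K(U_t)\ge c\delta^\alpha$. Also $\int_0^TK(U_t)dt\le C\delta^\alpha N\tau$. By (ii), $\lambda_{\min}(\Sigma)\succeq\delta^2/N$, whence

$$|b(\varphi)|\preceq\sqrt N\,\delta^{-1}\sup_{t\in[0,T],\,|U_t|<1}|\varphi(t)|.\tag{8}$$

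Suppose now that $|\varphi(s)-\varphi(t)|\le|s-t|^H$ on $[0,T]$. Choose $t_0\in\mathcal V$, and successively $t_j\in\mathcal V$ farthest from $\{t_0,\dots,t_{j-1}\}$, for $j\le d$. Every time spent in the window is then within $2r_{l+1}$ of $\{t_0,\dots,t_l\}$. We claim that

$$|b(\varphi)|\preceq\sqrt N\,(\theta_{l+1}\eta_1\cdots\eta_l)^{-1},\qquad0\le l\le d-1.\tag{9}$$

First assume $\sigma_1,\dots,\sigma_l>\delta$. We construct affine functions $\Lambda_j$ with $\Lambda_j(U_{t_i})=\varphi(t_i)$ for $i\le j$, starting from the constant $\Lambda_0$. Comparison with the nearest preceding time shows that the error of $\Lambda_{j-1}$ at $t_j$ is at most $r_j^H(1+L|\nabla\Lambda_{j-1}|)$. We remove it by adding an affine function that vanishes at the preceding points, with gradient of norm this error divided by $\sigma_j$. Thus $|\nabla\Lambda_l|\preceq(\eta_1\cdots\eta_l)^{-1}$.

In the window, $|\varphi-\Lambda_l(U)|\preceq r_{l+1}^H(\eta_1\cdots\eta_l)^{-1}$. Since $b(\Lambda_l(U))=\nabla\Lambda_l$, (8) gives (9).

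If instead $j\le l$ is the first index with $\sigma_j=\delta$, then $\eta_j=\theta_j$, and (9) for $j-1$ implies (9) for $l$. This proves the claim. Multiplying the $d$ inequalities (9) gives

$$|b(\varphi)|\preceq\sqrt N\,\Xi.\tag{10}$$

If $\delta\Xi\ge1$, the lemma follows from (8) applied to $Y-Y_0$. Otherwise define $\rho\in[\tau,1]$ by $\rho^H=\delta\Xi$. Let $Y'$ interpolate $Y$ linearly on a regular grid of $[0,T]$ with mesh in $[\rho/2,\rho]$. By (i), $|Y-Y'|\le L\rho^\nu$, and $Y'$ is $H$-Hölder with constant $3L\rho^{\nu-H}$. Then (8) and (10) give

$$|b(Y)|\preceq\sqrt N\big(\rho^\nu/\delta+\rho^{\nu-H}\Xi\big)=2\sqrt N\,\delta^{-1}(\delta\Xi)^{1-\gamma}.\qquad∎$$

*Proof of the upper bound in Theorem 1.* Write $\mathcal E_n=\{\delta/2<\Delta\le\delta\}$. Let $p<q$ and $p_0=\min(d,p(1-\gamma))$. As $\Xi\ge1$ on $\mathcal E_n\cap G$, we have there

$$\min(1,\delta\Xi)^{p(1-\gamma)}\le(\delta\Xi)^{p_0}\le\delta^{p_0}W_d.$$

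Lemmas 3 and 4 yield

$$E\big[(|b(Y)|/\sqrt N)^p;\mathcal E_n\cap G\big]\preceq\delta^{1+p_0-p}=\delta^{\min(d+1-p,\,1-\gamma p)}.$$

The exponent is positive, and every moment of $N\mathbf 1_{\mathcal A}$ is $\preceq1$ by Lemma 3. So Hölder's inequality gives, for each $p<q$ and some $c>0$,

$$E[|b(Y)|^p;\mathcal E_n\cap G]\le L^C\delta^c.$$

Take $L=2^iL_n$ and split $\mathcal E_n$ according to the first $i\ge0$ for which $G$ holds. By Lemma 1 this index is almost surely finite, and a value $i\ge1$ has probability $O(\exp(-c2^iL_n))$. A second use of Hölder's inequality gives $E[|b(Y)|^p;\mathcal E_n]\le CL_n^C2^{-cn}$. Sum over $n$ and use $|\hat a|\le\sup_{[0,T]}|Y|+|b(Y)|$. ∎

### 5.2. Divergence at the critical order

Constants may now depend on $T$ and $h$. Let $\Theta^2=\operatorname{Var}(\hat a\mid X)$. Given $X$, the estimator is Gaussian, so $E|\hat a|^p\ge c_pE\Theta^p$. We show that $E\Theta^q=\infty$ by forcing $k=1$ or $k=2$ visits of a prescribed shape.

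Put $I_1=[T/8,3T/8]$ and $I_2=[5T/8,7T/8]$. Fix a smooth even function $\beta$, positive on $]-1,1[$ and zero elsewhere, and let

$$\Gamma(s)=\beta(s)\,(-1,s,s^3,\dots,s^{2d-3})\in\mathbb R^d.$$

Let $\mathcal Y$ be the set of unit vectors within $\eta$ of $e_1=(1,0,\dots,0)$.

**Lemma 5.** *For some $\eta\in\,]0,1/100]$ and $c>0$ the following holds. Let $k\in\{1,2\}$, $y\in\mathcal Y$, $0<\tau,\rho\le\eta$, and let $t_j$ be within $\tau$ of $I_j$ for $j\le k$. Suppose that*

$$|U_{t_j+\tau s}-y-j\rho\,\Gamma(s)|\le\eta\rho\qquad(|s|\le1,\ j\le k),$$

*and that $|U_t|\ge1$ at all other times of $[0,T]$. Then $|U_{t_j}|<1$, and $\Theta\ge c\tau^\kappa/\rho$ if $k=1$, while $\Theta\ge c/\rho$ if $k=2$.*

*Proof.* By (4), $\hat a=\int Y\,dw$ with $dw=[1-\bar U^{\top}\Sigma^{-1}(U-\bar U)]\,d\mu$. Hence $\Theta^2=\int|\hat w|^2s_\varepsilon$.

Use the variable $s$ on $k$ copies of $[-1,1]$, and let $\eta\to0$. On the $j$th copy, $(U-y)/\rho\to j\Gamma$ and $(1-|U|)/\rho\to j\beta$ uniformly. In particular $|U_{t_j}|<1$. Also $\mu$ converges in total variation to the probability $\mu_0$ with density proportional to $(j\beta)^\alpha$.

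The matrix $\Sigma/\rho^2$ converges to the $\mu_0$-covariance matrix of $j\Gamma$. This matrix is invertible, since $1$ and the coordinates of $\Gamma$ are linearly independent. By parity it has $e_1$ as an eigenvector. Therefore $\rho w$ converges in total variation to a measure

$$\omega=c'\Big(j\beta-\int j\beta\,d\mu_0\Big)\mu_0\ne0,\qquad c'>0.$$

If $k=1$, then $\rho|\hat w(\lambda)|=|\hat\omega(\tau\lambda)|+o(1)$ uniformly in $\lambda$. Integrate over those $\lambda$ for which $\tau\lambda$ lies in a fixed compact interval of $]0,\infty[$ where $\hat\omega\ne0$. This gives $\rho^2\Theta^2\ge c\tau^{2\kappa}$.

If $k=2$, the mean of $j\beta$ on the second copy is twice its mean on the first. So the two copies have $\omega$-masses $-c_0$ and $c_0$, with $c_0>0$. Thus

$$\rho|\hat w(\lambda)|=c_0\,|1-e^{\mathrm i\lambda(t_2-t_1)}|+o(1)$$

uniformly on a fixed interval where $s_\varepsilon\ge c$. Since $t_2-t_1\in[T/5,T]$, we get $\rho^2\Theta^2\ge c$. ∎

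From now on $\tau=\tau_n=2^{-n}$ and $\delta=\delta_n=\tau^H$. Put $t^{(n)}=\tau\lfloor t/\tau\rfloor$ and $\psi_{n,t}(s)=\delta\,\Gamma((s-t^{(n)})/\tau)$, which is a bump. Define

$$Z_n(t)=\delta^{-1}\operatorname{diam}U\big([t^{(n)}-\tau,t^{(n)}+\tau]\big)+|\xi_{\psi_{n,t}}|.$$

**Lemma 6.** *There is a constant $M_0$ such that, almost surely, for all $t,t'\in[0,T]$ we have $Z_n(t)+Z_n(t')\le M_0$ for infinitely many $n$.*

*Proof.* Dudley's bound and (6) give $EZ_n(t)\le C$. By Fourier inversion and (6), a shift of $U$ by $g$ changes $Z_n(t)$ by at most

$$C\int|\hat g(\lambda)|\,\tau^{-H}\min\big(1,\tau(1+|\lambda|)\big)\,d\lambda.$$

So it changes $\sum_{n=1}^lZ_n(t)$ by at most

$$C\int|\hat g(\lambda)|\min(1+|\lambda|,2^l)^H\,d\lambda\le C\sqrt l\,\|g\|.$$

By concentration, this sum exceeds $Ml$ with probability at most $4^{-l}$, for a suitable constant $M$. It depends on $t$ only through $t^{(l)}$, which takes at most $T2^l+1$ values. By the Borel–Cantelli lemma it is at most $Ml$ for all $t$ and all large $l$. Take $M_0=2M+1$. ∎

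Fix $k\in\{1,2\}$ and a large constant $M_1$. Consider tuples $\mathbf t=(t_j)_{j\le k}$ with $t_j\in\{s^{(n)}:s\in I_j\}$. Let $B_{n,\mathbf t}$ be the event that:

- $|U|\ge1$ on $[0,T]$;
- $Z_n(t_j)\le M_1$ for $j\le k$;
- for some $y\in\mathcal Y$, $|U_s-y|\le M_1\delta$ whenever $|s-t_j|\le\tau$ and $j\le k$.

Put $B_n=\bigcup_{\mathbf t}B_{n,\mathbf t}$, $d_1=1$ and $d_2=d+1$.

**Lemma 7.** $\sum_n\delta_n^{-d_k}P(B_n)=\infty$.

*Proof.* Take smooth cutoffs $0\le\phi_j\le1$ with disjoint compact supports, equal to $1$ near $I_j$. For $v=(v_j)_{j\le k}$ with $|v_j|\le1/4$, put $U^v=U+\sum_j\phi_jv_j$. The exponential in (5) for these shifts is bounded below, uniformly in $v$, by a positive random variable $R$. Averaging over $v$ gives

$$P(B_n)\ge c\,E\big[R\cdot\operatorname{Leb}\{v:U^v\in B_n\}\big].\tag{11}$$

Let $\varphi:[0,T]\to[1,2]$ be continuous, equal to $2$ outside $\bigcup_{j\le k}I_j$, and equal to $1$ somewhere in each of these intervals. By the support theorem, the event $\sup_{[0,T]}|U-\varphi e_1|\le1/100$ has positive probability. We work on this event.

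For $y\in\mathcal Y$, let $s_j(y)$ be the first minimizer of $y\cdot U$ on $I_j$. Since $|U-\varphi y|\le3/100$, we have $|U_{s_j(y)}-y|\le9/100$. Let $\mathcal Y_n$ be the set of $y\in\mathcal Y$ with $Z_n(s_j(y))\le M_0$ for all $j\le k$. Lemma 6 gives $\sum_n|\mathcal Y_n|=\infty$, where $|\cdot|$ is surface measure (counting measure if $d=1$).

Let $n$ be large and $y\in\mathcal Y_n$. Choose points $z_j$ with $|z_j-y|\le\delta$ and $y\cdot z_j\ge1$, and put $v_j=z_j-U_{s_j(y)}$. Then $|v_j|\le1/4$. We have $y\cdot U^v\ge1$ on $I_j$ by minimality, and elsewhere because $\varphi=2$. The shift leaves the diameter in $Z_n(s_j(y))$ unchanged and alters the other term by a bounded amount. Thus $U^v\in B_n$ if $M_1$ is large enough.

Let $z_1$ range over $\{\lambda y:y\in\mathcal Y_n,\ 1\le\lambda\le1+\delta\}$, a set of volume at least $\delta|\mathcal Y_n|$. The minimizing property of $s_1$ gives

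$$(v_1-v_1')\cdot(z_1-z_1')\ge|z_1-z_1'|^2$$

for any two choices. So $z_1\mapsto v_1$ does not decrease distances, nor outer measure. If $k=2$, then for each $v_1$ the vector $v_2$ ranges over a half-ball of radius $\delta$. Hence $\operatorname{Leb}\{v:U^v\in B_n\}\ge c\,\delta^{d_k}|\mathcal Y_n|$, and (11) concludes. ∎

*End of the proof of Theorem 1.* Put $M=M_1/\eta$ and $\Psi_{\mathbf t}=M\sum_{j\le k}j\,\psi_{n,t_j}$. For large $n$, the paths in $B_{n,\mathbf t}+\Psi_{\mathbf t}$ satisfy the hypotheses of Lemma 5 with $\rho=M\delta$. These sets are disjoint as $\mathbf t$ varies, because the $t_j$ are the only points of $\tau\mathbb Z\cap[0,T]$ at which such a path is in the window.

On $B_{n,\mathbf t}$, both $\xi_{\Psi_{\mathbf t}}$ and $\|\Psi_{\mathbf t}\|$ are bounded by constants. So (5) gives $P(B_{n,\mathbf t}+\Psi_{\mathbf t})\ge cP(B_{n,\mathbf t})$. Lemma 7 with $k=2$, and with $k=1$ when $\kappa<H$, now yields respectively

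$$\sum_n\delta_n^{-(d+1)}P(\Theta\ge c\,\delta_n^{-1})=\infty,\qquad\sum_n\delta_n^{-1}P(\Theta\ge c\,\delta_n^{-\gamma})=\infty.$$

Since $\delta_n$ is geometric, $E\Theta^{d+1}=\infty$, and $E\Theta^{1/\gamma}=\infty$ when $\gamma>0$. ∎

### 5.3. Proof of Theorem 2

Put $\pi(u)=(1,u)\in\mathbb R^{d+1}$ and

$$S=\frac1{Th^d}\int_0^T(K\pi\pi^\top)(U_t)\,dt,\qquad R=\frac1{Th^d}\int_0^T(K\pi)(U_t)\,\varepsilon_t\,dt.$$

Then $ES\to S_0=f(x)\int K\pi\pi^\top$. As $K$ is even, the first row of $S_0^{-1}$ is $(1/f(x),0,\dots,0)$.

Test $X$ against a bump of width $r\wedge1$ centered at $t$. By (6) and Cauchy–Schwarz, each coordinate of $X_t$ has conditional variance at least $c(r\wedge1)^{2H}$ given $(X_s)_{s\le t-r}$. This is the local nondeterminism of Berman [2]. With $\chi_t=h^{-d}\mathbf 1_{\{|U_t|<1\}}$, it gives

$$E[\chi_t\mid X_s,\ s\le t-r]\le C\min\big(h^{-d},(r\wedge1)^{-Hd}\big).$$

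Integrating over ordered times, we obtain

$$E\Big(\int_0^1\chi_t\,dt\Big)^j\le C_jV_h^{j-1}\quad(j\ge1),\qquad E|R|^2\le CV_h/T.$$

We use Rosenthal's inequality for geometrically strongly mixing centered variables [9, §1.4.1]: for even $j$,

$$E\Big(\sum\zeta_i\Big)^j\le C\Big[\sum\|\zeta_i\|_{j+a}^j+\Big(\sum\|\zeta_i\|_{2+a}^2\Big)^{j/2}\Big].$$

Apply it to the contributions of unit time intervals to the entries of $S-ES$. It gives

$$E|S-ES|^j\le C\big[T(V_h/T)^j+(V_h^{1+a}/T)^{j/2}\big].$$

So, for fixed small $\eta>0$, the complement of $\Omega=\{|S-S_0|\le\eta\}$ has probability smaller than every power of $1/T$. The polynomial bound of Theorem 1, at an order between $p$ and $q$, and Hölder's inequality show that the same is true of $E[|\hat a-m(x)|^p;\Omega^c]$.

Let $R_0$ be the first coordinate of $R$. On $\Omega$, Taylor's formula gives

$$\hat a-m(x)=R_0/f(x)+O(\eta|R|+h^2),$$

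which proves the first assertion.

If $Hd<1$, the bound $f_u\le C(u\wedge1)^{-Hd}$ and dominated convergence give $T\,ER_0^2\to2\int_0^\infty f_u(x,x)c_\varepsilon(u)\,du$. Also $T\,E[R_0^2;\Omega^c]\to0$, because $ER_0^4\le Ch^{-4d}$. Letting $T\to\infty$ and then $\eta\to0$ proves (3). ∎
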